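\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\mV{\mathcal{V}}
\def\mE{\mathcal{E}}
\def\mF{\mathcal{F}}
\def\mU{\mathcal{U}}
\def\mB{\mathcal{B}}
\def\mbR{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{On Limits of Effective Conductance as a Margin for Graph Laplacian Definiteness and Power Network Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Laplacian of a signed graph is known to be positive semi-definite with a simple zero eigenvalue exactly when the effective conductances between all disjoint node sets are well defined and positive. This paper studies how large a margin these conductances can certify. Suppose that each of them is at least a fraction $\gamma$ of its value in the graph with absolute weights, and let the margin be the smallest relative change of edge weights that destroys definiteness. It is proved that on $n$ nodes the margin is at least $(\gamma/2)n^{-1+c\gamma^{3/2}}$. Conversely, for every $\gamma$ below an absolute constant and all large $n$, a graph with at most $n$ nodes is constructed whose margin is at most $n^{-1+C\gamma^{3/2}\log(1/\gamma)}$. Here $c,C>0$ are absolute constants. Conductances between single nodes certify only a margin of order $1/n$. Thus node sets gain a power of $n$, and the exponent of this gain is determined up to a factor $O(\log(1/\gamma))$ as $\gamma\to0$. Both bounds carry over to the small-disturbance angle margin of lossless power networks with fixed voltage magnitudes, where the conductances are compared with their no-load values.
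\end{abstract}

\section{Introduction}
Effective resistance \cite{klein} and its reciprocal, effective conductance, are standard tools for deciding whether negative edges destabilize a network. The property to be decided is that the Laplacian is positive semi-definite with a simple zero eigenvalue, which we call \emph{definiteness}. For one negative edge, Zelazo and B\"urger \cite{zelazo14,zelazo17} showed that one effective resistance gives the exact threshold. For negative edges in general position, Chen \emph{et al.} \cite{chen} gave exact conditions in terms of multiport matrices.

Song, Hill and Liu \cite{song} obtained scalar conditions by working with the effective conductance between two sets of nodes. Under a nonsingularity assumption that makes these quantities well defined, they proved that definiteness is equivalent to the positivity of all of them \cite[Corollary~2]{song}. They deduced the same criterion for small-disturbance angle stability \cite[Theorem~9]{song}. They also used the size of an effective conductance as a stability index in optimal power flow.

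This raises a quantitative question. If every effective conductance stays well above zero, how far is the network from losing definiteness? For positive weights, conductances between sets determine the algebraic connectivity up to a constant factor \cite{schild,miller}, in the tradition of Maz'ya's capacitary inequalities \cite{mazya}. Those results rest on the fact that truncating a potential does not increase its energy, which fails for signed weights. To our knowledge, the best available answer for signed graphs is a trace bound of order $1/n$. It follows from Foster's theorem \cite{foster} (see \cite{zelazo17} for bounds of a similar type) and uses pairs of nodes only.

Let $\gamma$ be a lower bound on the ratio of each effective conductance to its value in a positively weighted reference graph. We obtain the following three results.

1) The margin of definiteness is at least $(\gamma/2)n^{-1+c\gamma^{3/2}}$. For fixed $\gamma<1$, this exceeds by a power of $n$ what the same hypothesis on node pairs can guarantee.

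2) Little further improvement is possible. For small $\gamma$ and large $n$, there are signed graphs with margin at most $n^{-1+C\gamma^{3/2}\log(1/\gamma)}$. In particular, for small $\gamma$ no margin independent of $n$ can be certified.

3) In the lossless power network model of \cite{song}, the same two bounds hold for the change of line angles needed to reach an unstable equilibrium.

Section~\ref{secsetup} defines the margin and reviews what node pairs certify. Section~\ref{seclower} proves the guarantee, and Section~\ref{secupper} gives the construction. Section~\ref{secpower} treats power networks, and Section~\ref{secconc} concludes. The more technical proofs are collected in the Appendix.

\section{Background and problem setup}\label{secsetup}
\subsection{Preliminaries and notations}
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Let $(\mV,\mE)$ be a connected graph with $n\ge2$ nodes. Each edge has a real weight $w_e$ and a \emph{reference weight} $b_e>0$ with
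\begin{equation}\label{ref}
 |w_e|\le b_e .
\end{equation}
The basic case is $b=|w|$. The set of negative edges is $\mE_-$, and the set of their end nodes is $\mV_-$.

For $f\in\mbR^{\mV}$ and an edge $e=(x,y)$, let $\nabla_ef=f(x)-f(y)$. Put
\[
 Q_w(f,h)=\sum\nolimits_{e}w_e\nabla_ef\,\nabla_eh,\qquad Q_w(f)=Q_w(f,f).
\]
The form $Q_b$ is defined likewise, and $Q_{\mF}$ is the part of $Q_b$ that comes from $\mF\subseteq\mE$. We call $w$ \emph{definite} if $Q_w(f)>0$ for all non-constant $f$. In that case, the effective conductance of \cite[Definition~2]{song} between non-empty disjoint sets $X,Y$ equals
\begin{equation}\label{geff}
 g_w(X,Y)=\min\{Q_w(f):~f|_X=1,\ f|_Y=0\},
\end{equation}
by the variational formula for the Schur complement.

We use some standard facts about the positive weights $b$. The minimizer in \eqref{geff}, called the \emph{potential} of $(X,Y)$, takes values in $[0,1]$. By the maximum principle, it does not decrease at any node when $Y$ shrinks. The value $g_b(X,Y)$ is monotone in both sets and is at least the total weight of the edges joining them. Taking the pointwise minimum of two potentials gives
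\begin{equation}\label{subadd}
 g_b(X,Y_1\cup Y_2)\le g_b(X,Y_1)+g_b(X,Y_2).
\end{equation}
We set $g_b=0$ if one set is empty, and take the constant $1$ as the potential of $(X,\emptyset)$. Finally, the Kron reduction onto a node set is a Laplacian with nonnegative weights \cite{kron}. Its quadratic form is the least value of $Q_b$ over all extensions from that set.

\subsection{Margin of definiteness and the trace bound}
\begin{definition}[Retention Ratio \& Margin]
For definite $w$, the retention ratio and the margin are
\[
 \Gamma=\min_{X,Y}\frac{g_w(X,Y)}{g_b(X,Y)},\qquad
 \mu=\min_{f}\frac{Q_w(f)}{Q_b(f)},
\]
where $X,Y$ are non-empty and disjoint, and $f$ is non-constant. The ratio $\Gamma_1$ is defined like $\Gamma$, but with $|X|=|Y|=1$.
\end{definition}

Clearly $0<\mu\le\Gamma\le\Gamma_1\le1$. Any weights $w'$ with $|w'_e-w_e|<\mu b_e$ for all $e$ are definite, whereas $w-\mu b$ is not. Thus $\mu$ is the exact robustness radius. Our problem is to bound it from below in terms of $\Gamma$.

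For $\mF\subseteq\mE$, let $n(\mF)$ be the number of its end nodes, and let
\[
 \kappa(\mF)=\max_f Q_{\mF}(f)/Q_w(f).
\]
Then $\mu=1/\kappa(\mE)$, and $\kappa(\{e\})=b_e/g_w(\{x\},\{y\})$ for $e=(x,y)$. If $\Gamma_1\ge\gamma$, then
\begin{equation}\label{trace}
 \kappa(\mF)\le\sum_{e\in\mF}\kappa(\{e\})
 \le\frac{\mathrm{tr}(\bm L_b^{\dag}\bm L_{\mF})}{\gamma}\le\frac{n(\mF)}{\gamma}.
\end{equation}
Here $\bm L_b,\bm L_{\mF}$ are the matrices of $Q_b,Q_{\mF}$. The trace is at most the rank of $\bm L_{\mF}$ because $\bm L_{\mF}\preceq\bm L_b$. For node pairs, the resulting order in $n$ is optimal.

\begin{proposition}[Node Pairs]\label{proppair}
If $w$ is definite and $\Gamma_1\ge\gamma$, then $\mu\ge\gamma/n$. For each fixed $\gamma<1$, there are arbitrarily large definite graphs with $b=|w|$, $\Gamma_1\ge\gamma$ and $\mu=O(1/n)$.
\end{proposition}

\begin{IEEEproof}
The bound is \eqref{trace}. The example is in Appendix~A.
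\end{IEEEproof}

\section{Certifying a margin by effective conductance}\label{seclower}
Throughout this section, $w$ is definite, $\Gamma\ge\gamma>0$ and $\eps=\sqrt\gamma/12$. Given $f$, we denote by $I_e$ the closed interval between the values of $f$ at the ends of $e$.

\subsection{Conductances between level sets}
The hypothesis concerns functions that are exactly constant on two sets. The first lemma makes it usable for functions that are nearly constant there.

\begin{lemma}\label{lemsparse}
Any non-empty disjoint $X,Y$ have non-empty subsets $X',Y'$ with the following properties, where $g'=g_b(X',Y')$. First, $g_b(X,Y)\le9g'$. Second, the Kron reduction of $\bm L_b$ onto $X'\cup Y'$ has trace at most $18g'$.
\end{lemma}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\begin{lemma}\label{lemlevel}
Let $Q_w(f)=1$, $t\in\mbR$, $r>0$ and $X=\{|f-t|\le\eps r\}$.

(a) If $|s-t|=r$, then
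\[
 g_b(X,\{|f-s|\le\eps r\})\le36\gamma^{-1}r^{-2}.
\]

(b) $g_b(X,\{|f-t|\ge r\})\lesssim\gamma^{-3/2}r^{-2}$.

(c) The edges with $t\in I_e$ and $|I_e|\ge r$ have total reference weight $\lesssim\gamma^{-2}r^{-2}$.
\end{lemma}

\begin{IEEEproof}
(a) Let $Y=\{|f-s|\le\eps r\}$. We may assume that $X,Y$ are non-empty, and we apply Lemma~\ref{lemsparse}. Let $h$ minimize $Q_b$ subject to $h=f-t$ on $X'$ and $h=f-s$ on $Y'$. The Kron reduction has total edge weight at most $9g'$, so
\[
 Q_w(h)\le Q_b(h)\le9g'(2\eps r)^2=\gamma g'r^2/4 .
\]
The function $f-h$ equals $t$ on $X'$ and $s$ on $Y'$. Hence $Q_w(f-h)\ge\gamma g'r^2$. The triangle inequality for $\sqrt{Q_w}$ gives $\gamma g'r^2\le4$, which proves (a).

(b) Put $r_i=(1+i\eps)r$ for $i\ge0$. Cover $\{|f-t|\ge r\}$ by the sets on which $\pm(f-t)\in[r_i,r_{i+1}]$. By \eqref{subadd} and (a), the conductance is at most
\[
 72\gamma^{-1}\sum\nolimits_i r_i^{-2}\le72\gamma^{-1}(1+\eps^{-1})r^{-2}.
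\]

(c) First consider the edges with $r\le|I_e|<2r$. Round the two ends of $I_e$ outward to the grid $t+\eps r\mathbb Z$. There are $O(\eps^{-2})$ possible outcomes. By (a), the edges with a given outcome have total weight at most $36\gamma^{-1}r^{-2}$. Now replace $r$ by $2^kr$ and sum over $k\ge0$.
\end{IEEEproof}

Part (b) yields a cutoff function around any narrow level set. As in the classical logarithmic cutoff, averaging over $J$ scales saves a factor $J$.

\begin{lemma}\label{lemcut}
Let $Q_w(f)=1$, $\varphi=f-t$ and $r>0$, and let $J\ge1$ be an integer. There is $\chi:\mV\to[0,1]$ with $\chi=1$ where $|\varphi|\le\eps r$, with $\chi=0$ where $|\varphi|\ge2^Jr$, and with
\begin{equation}\label{Theta}
 \Theta:=\sum_{e=(x,y)}b_e|\varphi(x)\varphi(y)|(\nabla_e\chi)^2
 \lesssim\frac{\gamma^{-3/2}}{J}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\subsection{Improving the trace bound}
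The first inequality in \eqref{trace} uses only the subadditivity of $\kappa$. We now show that subadditivity is strict by a definite amount whenever $\kappa$ is large.

\begin{lemma}\label{lemsplit}
Let $K=C_0\gamma^{-4}$ and $\delta=c_0\gamma^{3/2}$, where the absolute constants $C_0$ and $c_0>0$ are sufficiently large and sufficiently small, respectively. Every $\mF$ with $\kappa(\mF)>K$ has a partition into proper subsets $\mF_0,\dots,\mF_N$, some possibly empty, such that
\[
 \sum\nolimits_i\kappa(\mF_i)^{1+\delta}\ge\kappa(\mF)^{1+\delta}.
\]
\end{lemma}

\begin{IEEEproof}
Write $\kappa=\kappa(\mF)$, and take a maximizer $f$ with $Q_w(f)=1$. Stationarity gives
\begin{equation}\label{eig}
 Q_{\mF}(f,h)=\kappa Q_w(f,h)\quad\text{for all }h.
\end{equation}
Give each $e\in\mF$ the mass $b_e(\nabla_ef)^2/\kappa$, and spread it uniformly over $I_e$. This defines an atomless probability measure $\nu$ with compact support. Let $I$ be a shortest closed interval with $\nu(I)=0.1$, and let $R$ be its length. The concentric interval $I^*$ of length $5R$ then has $\nu(I^*)\le0.5$. Put
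\[
 J=\lceil\log_2(1/\eps)\rceil,\quad r=2^{-J}R,\quad\rho=\eps r/2 .
\]
Note that $R/\rho\le4\eps^{-2}$.

1) \emph{Long edges.} Call an edge long if $|I_e|>\rho$, and short otherwise. Take a grid of $O(R/\rho)$ points in $I^*$ that has mesh at most $\rho$ and includes both ends. If $e$ is long and $I_e$ meets $I^*$, then $I_e$ contains a grid point. Apply Lemma~\ref{lemlevel}(c) at each grid point and for each dyadic range of lengths. The sum below is then $\lesssim(R/\rho)^2\gamma^{-2}\lesssim\gamma^{-4}$. For large $C_0$, therefore,
\begin{equation}\label{long}
 \sum_{e\text{ long},\ I_e\cap I^*\ne\emptyset}b_e|\nabla_ef|R\le0.01\kappa .
\end{equation}

2) \emph{The partition.} Choose $t_1,\dots,t_N\in I$, with $N\le R/\rho+1$, so that each point of $I$ is within $\rho$ of one of them. If $e\in\mF$ is short and $I_e$ meets $I$, then $I_e\subseteq[t_i-\eps r,t_i+\eps r]$ for some $i$. Put $e$ in one such $\mF_i$. Let $\mF_0$ consist of the remaining edges of $\mF$, and let $p_i$ be the mass of $\mF_i$.

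By \eqref{long}, long edges contribute at most $0.01$ to $\nu(I)$. The intervals of the edges in $\mF_1,\dots,\mF_N$ lie in $I^*$. Hence
\begin{equation}\label{mass}
 0.09\le p_1+\dots+p_N\le0.5 .
\end{equation}
In particular, every part is a proper subset of $\mF$.

3) \emph{A gain for each part.} Fix $i\ge1$ with $p_i>0$. Put $\varphi=f-t_i$, and take $\chi$ from Lemma~\ref{lemcut}. We claim that
\begin{equation}\label{corr}
 |Q_w(f,\psi\varphi)|\le0.6\quad\text{for }\psi\in\{\chi,\chi^2\}.
\end{equation}
By \eqref{eig}, it suffices to estimate $Q_{\mF}(f,\psi\varphi)/\kappa$. Only edges with an end in $\{|\varphi|<R\}$ contribute. Since $|\psi\varphi|\le R$, the long ones contribute at most $0.02$ by \eqref{long}. A short one $e=(x,y)$ has $I_e\subseteq I^*$ and
\[
 |\nabla_e(\psi\varphi)|\le|\nabla_ef|
 +2\min\{|\varphi(x)|,|\varphi(y)|\}\,|\nabla_e\chi| .
\]
By Cauchy--Schwarz, the short edges contribute at most $0.5+2\sqrt{\Theta/\kappa}$. This proves \eqref{corr} for large $C_0$.

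Let $h=\chi\varphi$. Expanding the squares gives the discrete form of the IMS localization identity \cite{cycon},
\[
 Q_w(h)=Q_w(f,\chi^2\varphi)
 +\sum_{e=(x,y)}w_e\varphi(x)\varphi(y)(\nabla_e\chi)^2 .
\]
Thus $Q_w(h)\le0.6+\Theta$ by \eqref{ref}. Since $J\lesssim\gamma^{-3/2}$, there is an absolute $C_1$ such that $\Lambda=C_1\gamma^{-3/2}/J$ satisfies $\Lambda\ge\max\{1,Q_w(h)\}$.

Set $\tau=0.4/\Lambda$. Then $Q_w(f+\tau h)\le1+1.6\tau$ by \eqref{corr}. On $\mF_i$ we have $\nabla_eh=\nabla_ef$. It follows that
\[
 \kappa(\mF_i)\ge p_i\kappa\frac{(1+\tau)^2}{1+1.6\tau}
 \ge p_i\kappa(1+0.4\tau).
\]

4) \emph{Summation.} Testing with $f$ gives $\kappa(\mF_0)\ge p_0\kappa$. Together with \eqref{mass}, this yields $\sum_i\kappa(\mF_i)\ge\kappa(1+0.01/\Lambda)$. By H\"older's inequality,
\[
 \sum\nolimits_i\kappa(\mF_i)^{1+\delta}
 \ge(N+1)^{-\delta}(1+0.01/\Lambda)\,\kappa^{1+\delta}.
\]
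Now $\log(N+1)\lesssim J$ and $J\gamma^{3/2}\lesssim\log(1+0.01/\Lambda)$. So the right side is at least $\kappa^{1+\delta}$ for small $c_0$.
\end{IEEEproof}

\begin{theorem}[Guaranteed Margin]\label{thmlower}
There is an absolute constant $c>0$ such that, if $w$ is definite, $|w|\le b$ and $\Gamma\ge\gamma>0$, then
\[
 \mu\ge\frac{\gamma}{2}\,n^{-1+c\gamma^{3/2}}.
\]
If moreover $b=|w|$ and $\mE_-\ne\emptyset$, then also
$\mu\ge\frac{\gamma}{5}|\mV_-|^{-1+c\gamma^{3/2}}$.
\end{theorem}

\begin{IEEEproof}
Take $c_0$ so small that $\delta\le1$ and $K^\delta\le2$ for all $\gamma\in(0,1]$. We show by induction on $|\mF|$ that
\[
 \kappa(\mF)^{1+\delta}\le2\sum\nolimits_{e\in\mF}\kappa(\{e\}).
\]
If $\kappa(\mF)\le K$, this follows from the first inequality in \eqref{trace}. Otherwise, apply Lemma~\ref{lemsplit} and use the induction hypothesis for each part.

By \eqref{trace}, we obtain $\kappa(\mF)\le2\gamma^{-1}n(\mF)^{1-\delta/2}$. Taking $\mF=\mE$ gives the first bound with $c=c_0/2$. If $b=|w|$, then $Q_b=Q_w+2Q_{\mE_-}$. Hence $1/\mu=1+2\kappa(\mE_-)$, which gives the second bound.
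\end{IEEEproof}

\begin{remark}
By Proposition~\ref{proppair}, Theorem~\ref{thmlower} fails for every $\gamma<1$ if $\Gamma$ is replaced by $\Gamma_1$. So the passage from nodes to sets in \cite{song} changes the order of the certified margin. The gain is asymptotic: the constant $c$ from this proof is small, and \eqref{trace} remains better for moderate $n$.
\end{remark}

\section{Limits of the certified margin}\label{secupper}
The construction sends a signal down a tree. The signal decays slowly along each branch, while its total energy grows through branching. This mechanism is borrowed from broadcasting on trees above the Kesten--Stigum threshold \cite{kesten,evans}. We add two features that hide it from \eqref{geff}. Different branches are placed at different values, and each copy of the signal is spread over many nodes with distinct values.

\subsection{Construction}
Fix integers $T\ge2$ and $m\ge1$, and put
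\[
 \ell=\lceil\log_2T\rceil+5,\quad a=2^{-1/T^3},\quad
 \phi_i=\frac12+\frac{i-1/2}{T}
\]
for $i=1,\dots,T$. The numbers $\phi_i$ lie in $[1/2,3/2]$ and have mean one and spacing $1/T$.

Take a rooted tree whose vertices, called \emph{cells}, have depths $0,\dots,m\ell-1$. For $1\le k<m\ell$, a cell of depth $k-1$ has two children if $\ell$ divides $k$, and one child otherwise. Denote the depth of $v$ by $k_v$ and its parent by $v^-$. Two siblings receive the signs $\sigma_v=1$ and $\sigma_v=-1$. All other cells have $\sigma_v=0$.

Each cell $v$ contains $T+1$ nodes: a \emph{hub} $o_v$ and \emph{spokes} $v_1,\dots,v_T$. The total number of nodes is $(T+1)\ell(2^m-1)$. For a function $f$ on the nodes, define
\begin{align*}
 z_{v,i}&=2^{k_v}\big(f(v_i)-f(o_v)\big),\qquad
 s_v=\tfrac1T\textstyle\sum_iz_{v,i},\\
 \xi_{v,i}&=z_{v,i}-a\phi_is_{v^-},\\
 \zeta_v&=2^{k_v}\big(f(o_v)-f(o_{v^-})\big)-\sigma_vs_{v^-}/T .
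\end{align*}
At the root, set $s_{v^-}=0$ and $\zeta_v=0$. Let
\begin{equation}\label{form}
 Q_w(f)=\sum_vq_v^2,\qquad
 q_v=\Big(\zeta_v^2+\frac1T\sum_i\xi_{v,i}^2\Big)^{1/2}.
\end{equation}

This quadratic form is unchanged when a constant is added to $f$, so it is the Laplacian form of a unique signed graph. Working down from the root, one can prescribe all $\xi_{v,i}$ and all non-root $\zeta_v$ freely, and they determine $f$ up to a constant. Hence $w$ is definite, and the graph is connected. We take $b=|w|$.

Averaging $\xi_{v,i}$ over $i$ gives
\begin{equation}\label{rec}
 |s_v-as_{v^-}|\le q_v .
\end{equation}
The residual $\eta_{v,i}=z_{v,i}-\phi_is_v$ equals $\xi_{v,i}-\phi_i(s_v-as_{v^-})$, so
\begin{equation}\label{eta}
 \tfrac1T\textstyle\sum_i\eta_{v,i}^2\le7q_v^2 .
\end{equation}
Finally, define $D_u\ge0$ by $D_u^2=\sum_v2^{k_u-k_v}q_v^2$, where $v$ runs over the strict descendants of $u$. Then
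\begin{equation}\label{Dsum}
 \textstyle\sum_uD_u^2\le Q_w(f).
\end{equation}

\subsection{Retention ratio and margin}
The next three lemmas are proved in Appendix~C.

\begin{lemma}\label{lemdom}
Every function $\psi$ on the nodes satisfies
\begin{align*}
 Q_b(\psi)\lesssim{}&\sum_{v\ne\mathrm{root}}4^{k_v}\big(\psi(o_v)-\psi(o_{v^-})\big)^2\\
 &+\sum_{v,i}\frac{4^{k_v}}{T}\big(\psi(v_i)-\psi(o_v)\big)^2 .
\end{align*}
\end{lemma}

\begin{lemma}\label{lemdrift}
Let $v$ be a descendant of $u$ at distance $d\ge1$, and let $\Delta=2^{k_u}(f(o_v)-f(o_u))$. Then
\begin{align}
 |s_v|&\le|s_u|+4\cdot2^{d/2}D_u,\label{d1}\\
 |\Delta|&\le|s_u|/T+13D_u .\label{d2}
\end{align}
If $u$ has two children, and the one leading to $v$ has sign $\sigma$, then
\begin{equation}\label{d3}
 |\Delta-\sigma s_u/(2T)|\le2^{-\ell}|s_u|+13D_u .
\end{equation}
\end{lemma}

\begin{lemma}\label{lemcount}
Let $\lambda>0$, and let $\mU$ be a set of cells $v$ that satisfy
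\begin{equation}\label{active}
 2^{k_v}|f(o_v)-\tfrac12|\le5|s_v|,\qquad2^{k_v}\le\lambda|s_v| .
\end{equation}
Then $\sum_{v\in\mU}4^{k_v}\lesssim\lambda^2T^3Q_w(f)$.
\end{lemma}

\begin{theorem}[Nearly Matching Examples]\label{thmupper}
There are absolute constants $\gamma_0\in(0,1)$ and $C>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ and all $n\ge n_0(\gamma)$, there is a definite signed graph with at most $n$ nodes such that, with $b=|w|$,
\[
 \Gamma\ge\gamma\quad\text{and}\quad
 \mu\le n^{-1+C\gamma^{3/2}\log(1/\gamma)} .
\]
\end{theorem}

\begin{IEEEproof}
We first show that the graph \eqref{form} has $1/\Gamma\lesssim T^2$, uniformly in $m$. Let $f=1$ on $X$ and $f=0$ on $Y$. It suffices to find a $\{0,1\}$-valued $\psi$ with the same boundary values and with $Q_b(\psi)\lesssim T^2Q_w(f)$.

Call a cell \emph{mixed} if the subtree rooted at it contains a hub with $f\le1/3$ and a hub with $f\ge2/3$. On hubs, choose $\psi=0$ where $f\le1/3$ and $\psi=1$ where $f\ge2/3$. Fill in the other hubs so that $\psi$ is constant on the hubs of each subtree with a non-mixed root. A spoke in $X\cup Y$ gets its boundary value, and every other spoke gets the value of its hub. We estimate the two sums in Lemma~\ref{lemdom}.

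1) \emph{Hubs.} The first sum is at most $8\sum_{u\text{ mixed}}4^{k_u}$. Put $H_u=|s_u|/T+13D_u$. For mixed $u$, \eqref{d2} gives
\[
 2^{k_u}\le6H_u,\qquad2^{k_u}|f(o_u)-\tfrac12|\le H_u .
\]
The mixed cells with $13D_u\ge|s_u|/T$ contribute $\lesssim Q_w(f)$ by \eqref{Dsum}. The others satisfy \eqref{active} with $\lambda=12/T$, so they contribute $\lesssim TQ_w(f)$.

2) \emph{Spokes.} Call $v_i$ \emph{cut} if $\psi(v_i)\ne\psi(o_v)$. A cut spoke lies in $X\cup Y$, contributes $4^{k_v}/T$, and has $|z_{v,i}|\ge2^{k_v}/3$. If $|\eta_{v,i}|\ge|s_v|/2$, then $|z_{v,i}|\le4|\eta_{v,i}|$. By \eqref{eta}, the cut spokes of this kind contribute $\lesssim Q_w(f)$.

Let $\mU$ be the set of cells that have a cut spoke with $|\eta_{v,i}|<|s_v|/2$. Such a spoke has $|z_{v,i}|\le2|s_v|$. Therefore $2^{k_v}\le6|s_v|$ and
\[
 2^{k_v}|f(o_v)-\tfrac12|\le|z_{v,i}|+2^{k_v-1}\le5|s_v| .
\]
Thus $\mU$ satisfies \eqref{active} with $\lambda=6$.

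Fix $v\in\mU$. Its spokes in $X$ share one value of $z_{v,i}$, so their residuals differ pairwise by at least $|s_v|/T$. At most one of them has $|\eta_{v,i}|<|s_v|/(2T)$, and the same holds for $Y$. Hence all but two cut spokes of $v$ satisfy $4^{k_v}\le144T^2\eta_{v,i}^2$. By \eqref{eta} and Lemma~\ref{lemcount}, the cells of $\mU$ contribute at most
\[
 144T\sum_{v,i}\eta_{v,i}^2+\frac2T\sum_{v\in\mU}4^{k_v}\lesssim T^2Q_w(f).
\]
We have proved $\Gamma\ge1/(C_2T^2)$ for an absolute $C_2$.

3) \emph{The margin.} Choose $f$ with $\xi_{v,i}=\phi_i$ at the root and with all other $\xi_{v,i}$ and $\zeta_v$ equal to zero. Then $z_{v,i}=a^{k_v}\phi_i$ and $Q_w(f)=T^{-1}\sum_i\phi_i^2$.

A spoke $v_i$ of a leaf cell occurs in only one square of \eqref{form}, so the edge $(v_i,o_v)$ has weight exactly $4^{k_v}/T$. There are $2^{m-1}$ leaf cells, and these edges alone give $Q_b(f)\ge2^{m-1}a^{2m\ell}Q_w(f)$. Hence
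\[
 \mu\le2^{1-m+2m\ell/T^3}.
\]
Take $T=\lfloor(C_2\gamma)^{-1/2}\rfloor$, which is at least $2$ for small $\gamma_0$. Take the largest $m$ with $(T+1)\ell2^m\le n$. For large $n$,
\[
 \mu\le4(T+1)\ell\,n^{-1+2\ell/T^3}\le n^{-1+3\ell/T^3}.
\]
Since $\ell/T^3\lesssim\gamma^{3/2}\log(1/\gamma)$, the proof is complete.
\end{IEEEproof}

\begin{remark}
Write the infimum of $\mu$ over graphs with at most $n$ nodes and $\Gamma\ge\gamma$ as $n^{-1+\beta_n(\gamma)}$. For $\gamma\le\gamma_0$, Theorems~\ref{thmlower} and~\ref{thmupper} place every limit point of $\beta_n(\gamma)$ between $c\gamma^{3/2}$ and $C\gamma^{3/2}\log(1/\gamma)$. So the power $3/2$ is optimal. The examples have maximum degree $O(\gamma^{-1/2})$, since every edge lies within one cell or joins a cell to its parent. Their weights span many orders of magnitude.
\end{remark}

\section{Consequences for power network stability}\label{secpower}
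Consider the lossless structure-preserving model \cite{bergen,song} with fixed voltage magnitudes,
\[
 M_i\ddot\theta_i+D_i\dot\theta_i=P_i-\sum\nolimits_jb_{ij}\sin\theta_{ij}.
\]
Here $\theta_{ij}=\theta_i-\theta_j$ and $b_{ij}=V_iV_jB_{ij}>0$. The damping $D_i$ is positive. The inertia $M_i$ is positive at generator buses and zero elsewhere.

Every angle vector $\bm\theta$ is an equilibrium for exactly one vector of injections. Call $\bm\theta$ \emph{stable} if this equilibrium is hyperbolic and locally asymptotically stable in relative angles. By \cite[Theorem~8]{song}, this holds exactly when the weights $w_{ij}=b_{ij}\cos\theta_{ij}$ are definite. These weights satisfy \eqref{ref}, and $\Gamma$ now compares each effective conductance with its no-load value.

\begin{definition}[Angle Margin]
The angle margin $\alpha$ of a stable $\bm\theta$ is the infimum of $\max_{(i,j)\in\mE}|\theta'_{ij}-\theta_{ij}|$ over all $\bm\theta'$ that are not stable.
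\end{definition}

\begin{theorem}[Angle Margin \& Effective Conductance]\label{thmpower}
There are absolute constants $c,C',\gamma_1>0$ for which the following hold in this model.

(a) Every stable equilibrium on $n$ buses with $\Gamma\ge\gamma>0$ has $\alpha\ge\frac\gamma2n^{-1+c\gamma^{3/2}}$.

(b) For $0<\gamma\le\gamma_1$ and all $n\ge n_1(\gamma)$, some network with at most $n$ buses has a stable equilibrium with $\Gamma\ge\gamma$ and $\alpha\le n^{-1+C'\gamma^{3/2}\log(1/\gamma)}$.
\end{theorem}

\begin{IEEEproof}
(a) A change of angles changes $w_{ij}$ by at most $b_{ij}|\theta'_{ij}-\theta_{ij}|$. Thus $\alpha\ge\mu$, and Theorem~\ref{thmlower} applies.

(b) Take a graph from Theorem~\ref{thmupper} with at most $n/4$ nodes and retention ratio at least $3\gamma$. Denote its weights by $w$ and its margin by $\mu$. For small $\gamma_1$ and large $n$, we have $\mu\le1/6$.

Replace each node by a path of four buses with angles $0,0,\pi/3,2\pi/3$, the first being a generator bus. Give the path lines a large reference weight $\beta$. For a positive edge $e=(x,y)$, join the second buses of $x$ and $y$ by a line of reference weight $w_e$. For a negative edge, join the second bus of $x$ to the fourth bus of $y$ by a line of reference weight $2|w_e|$. In both cases the line has weight $w_e$ at these angles. The new weights $w'$ and reference weights $b'$ satisfy $b'\le2|w'|$.

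We have $Q_{w'}=\beta S+S'$, where $S,S'$ do not depend on $\beta$. The form $S$ is nonnegative and vanishes exactly on the functions that are constant on every path. On those functions $S'=Q_w$. By compactness of the unit sphere modulo constants, there is $\beta_0$ such that $w'$ is definite for $\beta\ge\beta_0$.

Fix bus sets $X,Y$, and let $\beta\to\infty$ in
\[
 Q_{w'}=(\beta-\beta_0)S+(\beta_0S+S').
\]
If some path meets both sets, then $g_{w'}/\beta$ and $g_{|w'|}/\beta$ tend to the same positive constrained minimum of $S$. Otherwise, $X,Y$ project to disjoint node sets $\bar X,\bar Y$. The minimizers then stay bounded and satisfy $S\to0$, so $\liminf g_{w'}(X,Y)\ge g_w(\bar X,\bar Y)$. Also $g_{|w'|}(X,Y)\le g_{|w|}(\bar X,\bar Y)$. In both cases $\liminf g_{w'}/g_{b'}\ge3\gamma/2$. There are finitely many pairs, so the network has $\Gamma\ge\gamma$ for large $\beta$.

Now raise the angle of every fourth bus by $3\mu\le\pi/6$. Since $-\cos(2\pi/3+3\mu)\ge(1+3\mu)/2$, the negative weights are multiplied by at least $1+3\mu$. Let $f$ satisfy $Q_{|w|}(f)=1$ and $Q_w(f)=\mu$, and extend it constantly along the paths. The negative edges contribute $(1-\mu)/2$ to $Q_{|w|}(f)$. So the new form at $f$ is at most $\mu-3\mu(1-\mu)/2<0$. Hence $\alpha\le3\mu$, and a suitable $C'$ absorbs the constant factors for large $n$.
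\end{IEEEproof}

\begin{remark}
Theorem~\ref{thmpower}(b) applies even if an operator keeps the conductances of \emph{all} pairs of bus sets above the fraction $\gamma$ of their no-load values. It is a worst-case statement about small-disturbance stability. It does not conflict with the gain in transient stability observed in the case study of \cite{song}.
\end{remark}

\section{Conclusion and future direction}\label{secconc}
The effective conductance criterion for Laplacian definiteness has been given a quantitative form. For a small fixed retention ratio $\gamma$, the worst margin lies between $(\gamma/2)n^{-1+c\gamma^{3/2}}$ and $n^{-1+C\gamma^{3/2}\log(1/\gamma)}$ when $n$ is large. Node pairs give only order $1/n$. The two bounds also govern the angle margin of lossless power networks.

Two questions are not settled here. One is whether the factor $\log(1/\gamma)$ is necessary. The other is the true decay of the margin for $\gamma$ close to one, where Theorem~\ref{thmlower} applies but Theorem~\ref{thmupper} does not.

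\section*{Appendix}
\subsection*{A. Proofs in Section \ref{secsetup}}
\textit{Example for Proposition \ref{proppair}:}
Fix $0<t<1$. Let $n=2k$ with $k$ even and $p=1/(kt^2)<1$. Split the nodes into two halves, and choose signs $\sigma_x=\pm1$ that sum to zero on each half. Put $w_{xy}=1$ inside each half and $w_{xy}=t(\sigma_x\sigma_y+p)$ between the halves. The absolute weights between the halves are $t(1+p\sigma_x\sigma_y)$.

Let $f_0$ equal $1$ on one half and $-1$ on the other. It is an eigenvector of the signed and reference Laplacians, with eigenvalues $2tpk$ and $2tk$. On the functions with zero sum on each half, both Laplacians have their eigenvalues in $[(1-t)k,(1+2t)k]$. So $w$ is definite and $\mu\le p=2/(t^2n)$.

The difference of two coordinate vectors has squared projection at most $2/k$ onto $f_0$. Its remaining part has squared norm $z\ge1$. The signed and reference effective resistances therefore satisfy
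\[
 R_w\le\frac{z}{(1-t)k}+\frac tk,\qquad R_b\ge\frac{z}{(1+2t)k}.
\]
Thus $1/\Gamma_1\le(1+2t)((1-t)^{-1}+t)$, which is at most $1/\gamma$ for small $t$. \hfill$\blacksquare$

\subsection*{B. Proofs in Section \ref{seclower}}
\textit{Proof of Lemma \ref{lemsparse}:}
Start with one node from each set, so that the trace is $2g'$. Let $h$ be the potential of the current pair $(X',Y')$. As long as some $x\in X$ has $h(x)<2/3$, or some $x\in Y$ has $h(x)>1/3$, add $x$ to the corresponding subset.

Consider one such step. In the new Kron reduction, let $c_y\ge0$ be the weights of the edges at $x$, and let $d=\sum_yc_y$. The old reduction arises by eliminating $x$. So the trace increases by $d+\sum_yc_y^2/d\le2d$.

With the old boundary values and the value $s$ at $x$, the least energy is $g'+d(s-h(x))^2$. So $g'$ increases by at least $d/9$, and the trace stays at most $18g'$.

At termination, $3h-1$ truncated to $[0,1]$ equals $1$ on $X$ and $0$ on $Y$. This gives $g_b(X,Y)\le9g'$. \hfill$\blacksquare$

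\textit{Proof of Lemma \ref{lemcut}:}
Let $X=\{|\varphi|\le\eps r\}$. If $X$ is empty, take $\chi=0$. Otherwise, for $k\ge1$ put $r_k=2^kr$, and let $\chi_k$ be the potential of $(X,\{|\varphi|\ge r_k\})$. These functions are nondecreasing in $k$, and Lemma~\ref{lemlevel}(b) gives
\begin{equation}\label{chik}
 r_k^2Q_b(\chi_k)\lesssim\gamma^{-3/2}.
\end{equation}
Set $\chi=J^{-1}\sum_{k=1}^J\chi_k$. It has the required boundary values.

Take $e=(x,y)$ with $|\varphi(x)|\le|\varphi(y)|$. Let $i\le j$ be the least positive integers with $|\varphi(x)|<r_i$ and $|\varphi(y)|<r_j$. For $k<i$ we have $\nabla_e\chi_k=0$, so we may assume $i\le J$. For $i\le k<j$ we have
\[
 |\nabla_e\chi_k|=\chi_k(x)\le\chi_{j-1}(x)=|\nabla_e\chi_{j-1}| .
\]
Consequently,
\[
 J|\nabla_e\chi|\le(j-i)|\nabla_e\chi_{j-1}|+\sum_{k=j}^J|\nabla_e\chi_k|,
\]
where the first term is absent if $i=j$.

Square this inequality and multiply by $|\varphi(x)\varphi(y)|\le2^{i-j}r_j^2$. For the first term, use
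\[
 (j-i)^22^{i-j}\lesssim2^{(i-j)/2}\le\min\{1,2^{(J-j)/2}\}.
\]
For the second, use Cauchy--Schwarz and $\sum_{k\ge j}r_k^{-2}\le2r_j^{-2}$. We obtain
\begin{multline*}
 J^2|\varphi(x)\varphi(y)|(\nabla_e\chi)^2\\
 \lesssim\sum_{k\ge1}\min\{1,2^{(J-k)/2}\}\,r_k^2(\nabla_e\chi_k)^2 .
\end{multline*}
Multiply by $b_e$, sum over $e$ and apply \eqref{chik}. This gives $J^2\Theta\lesssim J\gamma^{-3/2}$. \hfill$\blacksquare$

\subsection*{C. Proofs in Section \ref{secupper}}
\textit{Proof of Lemma \ref{lemdom}:}
A square $(\sum_xc_xf(x))^2$ with $\sum_xc_x=0$ is the Laplacian form with edge weights $-c_xc_y$. For every real $t$, the variance identity gives
\begin{multline*}
 \sum_{x<y}|c_xc_y|(\psi(x)-\psi(y))^2\\
 \le\Big(\sum_x|c_x|\Big)\sum_x|c_x|(\psi(x)-t)^2 .
\end{multline*}
In $\xi_{v,i}$, the coefficients are $O(2^{k_v})$ at $v_i,o_v,o_{v^-}$, are $O(2^{k_v}/T)$ at each spoke of $v^-$, and vanish elsewhere. The same holds for $\zeta_v$, without the node $v_i$.

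Apply the inequality to each square in \eqref{form}, with $t=\psi(o_{v^-})$, or with $t=\psi(o_v)$ at the root. Each $|w_e|$ is at most the sum of the absolute contributions of the squares, and each cell has at most two children. Summing proves the lemma. \hfill$\blacksquare$

\textit{Proof of Lemma \ref{lemdrift}:}
Let $u=u^0,u^1,\dots,u^d=v$ be the path of cells. By definition, $q_{u^i}\le2^{i/2}D_u$ for $i\ge1$. Summing \eqref{rec} gives \eqref{d1}. Moreover,
\[
 \Delta=\sum_{i=1}^d2^{-i}\big(\zeta_{u^i}+\sigma_{u^i}s_{u^{i-1}}/T\big).
\]
Now \eqref{d2} follows from \eqref{d1} and $5\sum_{i\ge1}2^{-i/2}<13$.

If $u$ has two children, then $\sigma_{u^i}=0$ for $2\le i\le\ell$. Subtract the term $\sigma s_u/(2T)$ and estimate the rest in the same way. This gives \eqref{d3}. \hfill$\blacksquare$

\textit{Proof of Lemma \ref{lemcount}:}
1) Let $v^*$ be the ancestor of $v$ at depth $\max\{k_v-\ell,0\}$. Scan $\mU$ in order of nonincreasing depth. Keep $v$ unless a previously kept cell lies in the subtree rooted at $v^*$. In that case, charge $v$ to such a cell. Each kept cell is charged to itself. Let $\mU'$ be the set of kept cells.

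The cells charged to a given kept cell are no deeper than it. At most two of them have any given depth, because they share the same $v^*$. Hence
\begin{equation}\label{kept}
 \sum_{v\in\mU}4^{k_v}\le3\sum_{v\in\mU'}4^{k_v}
 \le3\lambda^2\sum_{v\in\mU'}s_v^2 .
\end{equation}
By construction, the lowest common ancestor of two distinct kept cells is more than $\ell$ levels above both. Let $\mB$ be the set of these common ancestors.

2) Let $u\in\mB$. It has a kept descendant below each of its two children. For either such descendant $v$, \eqref{active} and \eqref{d1} give
\[
 2^{k_u}|f(o_v)-\tfrac12|\le5\cdot2^{-\ell}|s_u|+20D_u .
\]
Combine these two estimates with \eqref{d3} for the two opposite signs. The result is
\[
 |s_u|/T\le12\cdot2^{-\ell}|s_u|+66D_u .
\]
Since $2^\ell\ge32T$, we get $|s_u|\lesssim TD_u$. By \eqref{Dsum},
\begin{equation}\label{branch}
 \sum\nolimits_{u\in\mB}s_u^2\lesssim T^2Q_w(f).
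\end{equation}

3) For $v\in\mU'$, let $u$ be its nearest ancestor in $\mB$. Let $\pi_v$ be the path from $v$ up to $u$, excluding $u$. If there is no such ancestor, let $\pi_v$ run through the root and read $s_u$ as zero.

The paths $\pi_v$ are disjoint, and each $u\in\mB$ is used at most twice. By \eqref{rec}, Cauchy--Schwarz and $\sum_{i\ge0}a^{2i}\le T^3$,
\[
 s_v^2\le2s_u^2+2T^3\sum\nolimits_{v'\in\pi_v}q_{v'}^2 .
\]
Summing over $\mU'$ and using \eqref{branch} gives $\sum_{v\in\mU'}s_v^2\lesssim T^3Q_w(f)$. The lemma now follows from \eqref{kept}. \hfill$\blacksquare$

\end{document}
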